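# Multilevel Bayesian Quadrature with Unknown Cross-Level Covariance: Guaranteed Coverage at Bounded Extra Cost under a Separable Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Bayesian quadrature combines simulators of increasing accuracy to estimate an integral. Its best weights, sample sizes and error bars depend on variances and correlations that are rarely known. We show that learning all of them costs only a bounded expected number of extra evaluations. We assume that the $L+1$ levels are drawn from a separable Gaussian process with a known kernel and an unknown positive definite cross-level covariance $B$. Designs are nested along a fixed point sequence, for which a power-law bound on the quadrature variance is known, and evaluation costs do not decrease with the level. We give a four-batch algorithm which, for every $B$ and every tolerance $\varepsilon$, estimates the finest-level integral to within $\varepsilon$ with probability at least $1-\alpha$. Its expected cost exceeds that of an oracle, which knows $B$ and optimises the same variance bound, by $\mathcal O((L+1)^3(L+1+\log(1/\alpha)))$ evaluations of each level. The implied constant is absolute. When the variance bound has the right order, the dependence on $\alpha$ cannot be improved.

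## 1 INTRODUCTION

We study the estimation of an integral to a prescribed accuracy when the integrand is an expensive simulator with cheaper, coarser versions. Consider a modeller who can run a wave solver on five meshes, and who needs the mean of its output to within $\varepsilon$ with 95% confidence. She must decide how often to run each mesh, how to combine the runs, and when to stop.

*Multilevel Bayesian quadrature* (MLBQ; Li et al., 2023) models the differences between successive levels as independent Gaussian processes (GPs). For smooth integrands it converges faster than multilevel Monte Carlo (Heinrich, 1998; Giles, 2015). Its authors identify three obstacles to relying on it:

- The optimal sample sizes depend on the unknown magnitudes of the differences.
- The differences need not be independent, and in their experiments a prescribed correlation could make matters worse.
- With estimated hyperparameters, the intervals were over-confident at small budgets.

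These obstacles interact. A variance that is underestimated by chance gives its level too few evaluations, and also hides the resulting error.

We remove all three within the separable model from the appendix of Li et al. (2023), with the cross-level covariance matrix $B$ left entirely unknown. Let $C_l$ be the cost of evaluating level $l$. Let $T(B)$ be the cost of the best nested design for someone who knows $B$, computed from a given power-law bound on the quadrature variance. Our estimator $\hat\Pi$ of the finest-level integral $\Pi[f_L]$ satisfies
$$
\mathbb P_B\big(|\hat\Pi-\Pi[f_L]|\le\varepsilon\big)\ge1-\alpha,\qquad
\mathbb E_B[\mathrm{Cost}]\le T(B)+K(L+1)^3\Big(L+1+\log\frac1\alpha\Big)\sum_{l=0}^LC_l
$$
for all positive definite $B$, all $\varepsilon>0$, all $\alpha\in(0,1)$ and all non-decreasing costs, where $K$ is an absolute constant. The coefficient of $T(B)$ is one. The extra term does not grow as $\varepsilon\to0$, or as the levels become perfectly correlated.

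The probabilities refer to the draw of the integrand from the GP. We make no claim for each fixed integrand or for a misspecified kernel.

## 2 BACKGROUND

We recall the two quadrature methods on which we build, and then earlier work on unknown variances.

**Bayesian Quadrature.** Let $\Pi$ be a distribution on $\Omega\subseteq\mathbb R^d$ and write $\Pi[f]=\int f\,d\Pi$. Fix points $\omega_1,\omega_2,\ldots$ and let $W_n$ collect the first $n$. Under a $\mathcal{GP}(0,c)$ prior, the posterior of $\Pi[f]$ given $f(W_n)$ is Gaussian (O'Hagan, 1991; Briol et al., 2019), with mean and variance
$$
Q_n[f]=\Pi[c(\cdot,W_n)]\,c(W_n,W_n)^{-1}f(W_n),
$$
$$
v(n)=\Pi[\Pi[c]]-\Pi[c(\cdot,W_n)]\,c(W_n,W_n)^{-1}\Pi[c(W_n,\cdot)].
$$
For a Sobolev kernel of order $\tau>d/2$, a uniform distribution on a cube and a quasi-uniform sequence, $v(n)$ has exact order $n^{-2\tau/d}$.

**Multilevel Bayesian Quadrature.** Given levels $f_0,\ldots,f_L$, and with $f_{-1}=0$, MLBQ estimates $\Pi[f_L]$ by $\sum_lQ_{n_l}[f_l-f_{l-1}]$ and adds up the posterior variances. Dependence can make this sum misleading. If all $L+1$ differences coincide and share their points, the reported variance is too small by a factor $L+1$.

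Joint models for the levels go back to Kennedy and O'Hagan (2000), and were used for quadrature by Xi et al. (2018). Data-driven allocation across levels has been proposed by Gessner et al. (2019), Sorokin et al. (2025) and Salatovic et al. (2026). For Monte Carlo, optimal weights with a known covariance are studied by Peherstorfer et al. (2016) and Schaden and Ullmann (2020), and Xu et al. (2022) learn the relation between models in an exploration phase. To our knowledge, none of these works gives finite-sample coverage with an estimated covariance, or an excess cost that is uniformly bounded.

**Unknown Variances.** For one normal mean, Stein (1945) obtained guaranteed coverage in two stages. With a pilot of fixed size, his cost exceeds the known-variance cost by a constant factor. Simons (1968) showed that a bounded number of extra observations suffices in a fully sequential scheme, and Hall (1981) obtained asymptotic results of this kind with three batches. Robbins et al. (1967) treated two independent samples, with asymptotic coverage. For independent samples of fixed sizes, Taraldsen (2026) proved that the Behrens–Fisher interval is conservative.

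We borrow from Stein the idea of scaling the sample size by a pilot estimate, and from Hall that of a pilot which is a fixed fraction of the final sample. The new difficulty is that a whole covariance matrix must be learnt from incomplete observations, and that it determines the estimator and the allocation as well as the error bar.

## 3 METHODOLOGY

Let $p=L+1$ and $F=(f_0,\ldots,f_L)^\top$. We take $F$ to be a centred GP with
$$\mathrm{Cov}(F(\omega),F(\omega'))=B\,c(\omega,\omega'),$$
where $B$ is positive definite. A separable prior on the differences is the same model in other coordinates. One evaluation of $f_l$ costs $C_l>0$, and $\bar C=\sum_lC_l$. A *nested design* evaluates $f_l$ on $W_{n_l}$, where $n_0\ge\cdots\ge n_L$.

We suppose that $v(n)\le an^{-q}$ for known $a>0$ and $q\ge1$. Let $Z$ be standard normal with density $\varphi$, and define $z$, $\gamma$ and $g$ by
$$\mathbb P(|Z|>z)=\alpha,\qquad\gamma=z\varphi(z)/\alpha,\qquad g=2\gamma+2 .$$
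Replacing $(c,B)$ by $(c/a,aB)$ and multiplying $F$ by $z/\varepsilon$, **we assume from now on that $a=1$ and $\varepsilon=z$**. A centred Gaussian error then meets the requirement exactly when its variance is at most one.

**The Oracle.** Write $\|x\|_B^2=x^\top Bx$, and let $e_0,\ldots,e_L$ be the standard basis. For $0\le l\le L+1$, let $h_l(B)$ minimise $\|h\|_B$ over $e_L+\mathrm{span}(e_0,\ldots,e_{l-1})$. Thus $h_0=e_L$ and $h_{L+1}=0$. Put
$$D_l(B)=\|h_l(B)\|_B^2,\qquad\theta_l(B)=D_l(B)-D_{l+1}(B).$$
The number $\theta_l$ is the part of the variance of $f_L$ that is first explained by level $l$. On a nested design we can compute
$$
\hat\Pi(B,n)=\sum_{l=0}^LQ_{n_l}\big[(h_l(B)-h_{l+1}(B))^\top F\big],\tag{1}
$$
because the $l$th term involves only $f_0,\ldots,f_l$. If the differences are independent, (1) is the MLBQ estimator. The *oracle cost* is
$$
T(B)=\min\Big\{\sum_lC_ln_l\;:\;n\in\mathbb R^p,\ n_0\ge\cdots\ge n_L>0,\ \sum_l\theta_l(B)\,n_l^{-q}\le1\Big\}.\tag{2}
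$$

**Proposition 1.** *If $B$ is known, the posterior of $\Pi[f_L]$ on a nested design has mean (1) and variance $\sum_l\theta_lv(n_l)$. Let $\mu_0\ge\cdots\ge\mu_L>0$ be the successive slopes of the least concave majorant of the points $(\sum_{i<l}C_i,\sum_{i<l}\theta_i)$, $0\le l\le L+1$. Then (2) is solved by*
$$
n_l(B)=(T(B)\mu_l)^{\frac1{1+q}},\qquad T(B)=\Big(\sum_lC_l\,\mu_l^{\frac1{1+q}}\Big)^{\frac{1+q}q}.\tag{3}
$$

This combines classical facts about nested Gaussian data (Anderson, 1957) and isotonic regression (Barlow and Brunk, 1972). A proof is in Appendix A.1. Since (1) is the posterior mean, its mean squared error is never larger than that of MLBQ on the same design.

**Data That Are Independent of the Error.** Let $G$ be the lower Cholesky factor of $c(W_n,W_n)$, and set
$$(X_{1,l},\ldots,X_{n,l})^\top=G^{-1}f_l(W_n),\qquad(u_1,\ldots,u_n)^\top=G^{-1}\Pi[c(W_n,\cdot)].$$
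These entries do not depend on $n$. The vectors $X_i=(X_{i,0},\ldots,X_{i,L})^\top$ are independent $\mathcal N(0,B)$, and $Q_n[F]=\sum_{i\le n}u_iX_i$. The errors $E_n=\Pi[F]-Q_n[F]$ satisfy
$$
\mathrm{Cov}(E_n,X_i)=\mathbf 1\{i>n\}\,u_iB,\qquad\mathrm{Cov}(E_n,E_{n'})=v(\max\{n,n'\})\,B.\tag{4}
$$

Split the indices into consecutive blocks of five. In each block, choose four orthonormal vectors in $\mathbb R^5$ that are orthogonal to the block's weights $u_i$, and form the corresponding combinations of the $X_i$. This gives four independent *streams* of independent $\mathcal N(0,B)$ vectors. By (4), the streams are independent of $(E_5,E_{10},\ldots)$.

Component $l$ of the first $M$ vectors of each stream is known once $f_l$ has been evaluated on $W_{5M}$. These evaluations are not set aside: they also enter (1).

**A Conservative Covariance Estimate.** Take one stream, and suppose that component $l$ is known for its first $M_l$ vectors, where $M_0\ge\cdots\ge M_L>L+g$. We build $\hat B$ one level at a time. Let $\hat B_{<l}$ be the $l\times l$ block already constructed.

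Regress component $l$ on components $0,\ldots,l-1$ over the first $M_l$ vectors. Let $J_l$ be the Gram matrix of the regressors, $\hat\beta_l$ the least squares coefficient and $\mathrm{RSS}_l$ the residual sum of squares. Let $\rho_l$ be the largest eigenvalue of $\hat B_{<l}J_l^{-1}$, with $\rho_0=0$. Define
$$
\hat\sigma_l^2=\frac{1+g\rho_l}{M_l-l-g}\,\mathrm{RSS}_l,\qquad
\hat B_{<l+1}=\begin{pmatrix}\hat B_{<l}&\hat B_{<l}\hat\beta_l\\ \hat\beta_l^\top\hat B_{<l}&\hat\beta_l^\top\hat B_{<l}\hat\beta_l+\hat\sigma_l^2\end{pmatrix}.\tag{5}
$$
The result $\hat B=\hat B_{<L+1}$ is almost surely positive definite. Taking $\hat\sigma_l^2=\mathrm{RSS}_l/M_l$ instead would give the maximum likelihood estimate of Anderson (1957). The small inflation in (5) yields the following inequality, proved in Appendix A.2.

**Proposition 2.** *For deterministic sizes $M_l$ as above, every positive definite $B$ and every non-zero positive semi-definite matrix $\Xi$,*
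$$\mathbb E\left[\left(\frac{\mathrm{tr}(\Xi B)}{\mathrm{tr}(\Xi\hat B)}\right)^{\gamma}\right]\le1 .$$

**The Algorithm.** Put $y_l(B)=n_l(B)^{-q}$ and $y_{-1}=0$, and define
$$
k_l(B)=\Big(\frac{T(B)D_l(B)}{\bar C}\Big)^{\frac1{1+q}},\qquad
\Psi(B,B')=\sum_{l=0}^L\big(y_l(B)-y_{l-1}(B)\big)\max_{i\ge l}\|h_i(B)\|_{B'}^2 .\tag{6}
$$
The $k_l$ are target pilot sizes. They never exceed $n_l(B)$ and, unlike $n_l(B)$, they are determined up to a constant factor by any rough estimate of $B$. The quantity $\Psi(B,B')$ bounds the variance of the rule designed for $B$ when the truth is $B'$.

Fix an integer $m>L+g$. Below, $B_j$ is the estimate (5) computed from stream $j$ with sizes $M^{(j)}_l$.

1. Set $M^{(1)}_l=m$ and compute $B_1$.
2. Set $M_l^{(2)}=m+\lfloor\sqrt{m\,k_l(B_1)}\rfloor$ and compute $B_2$.
3. Set $M_l^{(3)}=M_l^{(4)}=m+\lfloor k_l(B_2)/10\rfloor$ and compute $B_3$ and $B_4$.
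4. Set $Y=\Psi(B_3,B_4)$, $\tilde n_l=Y^{1/q}n_l(B_3)$ and $N_l=5\max\{M_l^{(2)},M_l^{(3)},\lceil\tilde n_l/5\rceil\}$. Return $\hat\Pi=\hat\Pi(B_3,N)$.

All these sizes are non-increasing in $l$. Each step is one batch of evaluations, and $\mathrm{Cost}=\sum_lC_lN_l$. The first two estimates only size the pilot. The third chooses the weights and proportions, and the fourth checks that choice independently and scales it.

## 4 THEORY

We now state the coverage guarantee, the cost bound and a lower bound. Our assumptions are as follows.

- **A1.** $F$ is a centred GP with covariance $Bc$, and $\Pi[F]$ exists in mean square. The kernel $c$ is known, and $B$ is positive definite.
- **A2.** The matrices $c(W_n,W_n)$ are invertible, and $v(n)\le n^{-q}$ for all $n\ge1$ and a known $q\ge1$.
- **A3.** $0<C_0\le\cdots\le C_L$.

Nothing is assumed about the conditioning of $B$, the decay of the differences or the usefulness of any coarse level.

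**Theorem 3.** *Under A1–A2, for every $\alpha\in(0,1)$ and every integer $m>L+g$,*
$$\mathbb P_B\big(|\hat\Pi-\Pi[f_L]|\le\varepsilon\big)\ge1-\alpha .$$

The proof is in Appendix A.3. The statement involves no limit and no unspecified constant. Since it holds for each $B$, it also holds when $B$ is drawn from any hyperprior.

**Theorem 4.** *There are absolute constants $K_0$ and $K$ with the following property. Under A1–A3, for every $\alpha\in(0,1)$, the choice $m=\lceil K_0p^2(p+\gamma)\rceil$ gives*
$$\mathbb E_B[\mathrm{Cost}]\le T(B)+Kp^3\big(p+\log(1/\alpha)\big)\,\bar C .$$

The proof is in Appendices A.4 and A.5. Its idea is as follows. Let $R=T(B)/\bar C$. Level $l$ carries at most a share $k_l/R$ of the oracle's variance, and a pilot of size $k_l$ estimates that level with squared error of order $1/k_l$. We show that the expected cost is affected only at second order by these errors, even where the ordering constraints in (2) are active. Each level therefore causes a relative loss of order $1/R$, up to factors depending on $p$ and $\alpha$. This is an absolute loss of order $\bar C$.

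For the lower bound, call a procedure *nested* if it repeatedly chooses a level and evaluates it at its next unused point, stops with counts $N_0\ge\cdots\ge N_L$, and returns an estimate. Its decisions may depend on all earlier values and on independent randomness.

**Theorem 5.** *Assume A1–A2, and that $v(n)\ge b(n+1)^{-q}$ for all $n\ge0$ and some $b\in(0,1]$. Put $\lambda=4\cdot5^q/b$ and let $\alpha\le\lambda^{-5}/4$. If a nested procedure has coverage at least $1-\alpha$ for every $B$, then for some $B$,*
$$\mathbb E_B[\mathrm{Cost}]\ge T(B)+\frac{\log(1/(4\alpha))}{5\log\lambda}\,\bar C .$$

The proof is in Appendix A.6. Under the assumptions of both theorems, with $L$, $q$ and $b$ fixed, the smallest worst-case excess over $T(B)$ is thus of exact order $\bar C\log(1/\alpha)$ as $\alpha\to0$. Four batches attain this order, and fully sequential nested procedures cannot improve it.

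The upper bounds also apply to multifidelity Monte Carlo with Gaussian outputs; see Appendix A.7.

**Corollary 6.** *Let $X_1,X_2,\ldots$ be independent $\mathcal N(\vartheta,B)$ vectors with $\vartheta$ and $B\succ0$ unknown. Suppose that observing component $l$ of one vector costs $C_l$, and that A3 holds. Run the algorithm with $q=1$, with sample means in place of $Q_n$, and with block vectors orthogonal to $(1,1,1,1,1)$. Then Theorems 3 and 4 hold with $\vartheta_L$ in place of $\Pi[f_L]$.*

## 5 PRACTICAL CONSIDERATIONS

Like the allocation of Li et al. (2023), the oracle (2) optimises a bound. If that bound is sharp up to a constant factor, then $T(B)$ is within a constant factor, plus $\mathcal O(\bar C)$, of the cost of the best deterministic nested design based on the exact $v$.

More is true if $v(n)\ge(n+n_*)^{-q}$ for some $n_*$. Adding $n_*$ to each size in any design that meets the tolerance then makes it feasible for (2). So $T(B)$ exceeds the exact optimum by at most $n_*\bar C$. In Corollary 6, $n_*=0$.

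For a quadrature example, take the Brownian bridge kernel and uniform $\Pi$ on $[0,1]$, with the de Bruijn–Erdős (1949) points $\omega_i=\log_2(2i+1)\bmod1$. The posterior variance is one twelfth of the sum of the cubed gaps, so before normalisation
$$v(n)=\frac1{12}\sum_{j=n+1}^{2n+1}\log_2^3(1+1/j).$$
Comparing each term with $\int_j^{j+1}x^{-3}dx$ gives $a(n+3)^{-2}\le v(n)\le an^{-2}$ with $a=1/(32\log^32)$. Hence $n_*=3$.

We count only simulator evaluations as cost. The main algebraic task is one Cholesky factorisation of size $N_0$, shared by all levels. For $\alpha=0.05$ we have $\gamma\approx2.29$, so any $m\ge L+7$ guarantees coverage. The larger pilot of Theorem 4 is needed only for our proof of the cost bound. We have not optimised $K_0$ or $K$, and we do not claim that the power of $p$ is sharp.

## 6 CONCLUSION

In the separable Gaussian model with nested designs, the amplitudes of the levels and their correlations need not be known. They can be learnt during the computation, with guaranteed coverage, for an expected number of extra evaluations that depends only on $L$ and $\alpha$.

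Several questions remain. We have taken the kernel as known, so estimated length-scales and smoothness are not covered. The target is $\Pi[f_L]$, and the discretisation error of $f_L$ must be bounded separately. Finally, the oracle keeps every level, and the price of learning which levels to discard is open.

---

# Supplementary Material

## A PROOFS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The symbol $\lesssim$ hides only absolute constants.

### A.1 Proof of Proposition 1

Let $h_l=h_l(B')$ for any positive definite $B'$, and set $E_{n_{-1}}=0$ and $v(n_{-1})=0$. Summation by parts gives
$$\Pi[f_L]-\hat\Pi(B',n)=\sum_l(h_l-h_{l+1})^\top E_{n_l}=\sum_lh_l^\top(E_{n_l}-E_{n_{l-1}}).$$
By (4), the increments on the right are independent. The error is therefore a centred Gaussian with variance
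$$
\sum_l\big(v(n_l)-v(n_{l-1})\big)\|h_l\|_B^2 .\tag{7}
$$

Now take $B'=B$, so that (7) equals $\sum_l\theta_lv(n_l)$. An observed value $X_{i,j}$ has $i\le n_j$. By (4), it can be correlated with $E_{n_l}$ only if $i>n_l$, which forces $j<l$. In that case $(h_l-h_{l+1})^\top Be_j=0$ by the definition of $h_l$. Hence the error is independent of the data, which proves the first claim.

The least concave majorant touches the given points at both ends and at each kink. So $D_l\ge\sum_{i\ge l}C_i\mu_i$, with equality if $l=0$ or $\mu_{l-1}>\mu_l$. Since $\theta_L>0$, equality at the last such index gives $\mu_L>0$. Summing by parts, for every non-decreasing $x$,
$$
\sum_l(\theta_l-C_l\mu_l)x_l\ge0,\quad\text{with equality if $x_l$ is a function of $\mu_l$.}\tag{8}
$$
A feasible $n$ in (2) thus has $\sum_lC_l\mu_ln_l^{-q}\le1$. Hölder's inequality then gives
$$\sum_lC_l\mu_l^{1/(1+q)}\le\Big(\sum_lC_ln_l\Big)^{q/(1+q)}.$$
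The vector (3) attains equality, and by (8) it satisfies $\sum_l\theta_ly_l=1$. ∎

We record some consequences. Let $j$ be the first index with $\mu_j=\mu_l$. Then $D_l\le D_j=\sum_{i\ge j}C_i\mu_i\le\bar C\mu_l$, and $\theta_l\le D_j-D_{l+1}\le\mu_l\sum_{i=j}^lC_i$. Put $w_l=\theta_ly_l$ and $R=T/\bar C$. Under A3,
$$
\theta_l\le pC_l\mu_l,\qquad k_l\le n_l,\qquad w_l\le\min\{1,k_l/R\}.\tag{9}
$$
The last bound follows from $\sum_lw_l=1$ and $w_l\le D_lk_l^{-q}=k_l/R$.

### A.2 Proof of Proposition 2

We first prove a Gaussian inequality. Let $\xi\sim\mathcal N(0,\Sigma)$, $u>0$ and $0\le\Delta\le\mathrm{tr}\,\Sigma-g\|\Sigma\|$. Then for every vector $x$,
$$
\mathbb E\big[(u+|x+\xi|^2)^{-\gamma}\big]\le(u+\Delta+|x|^2)^{-\gamma}.\tag{10}
$$
For $t\in[0,1]$ put $x_t=x+\sqrt t\,\xi$ and $S_t=u+(1-t)\Delta+|x_t|^2$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E[S_t^{-\gamma}]=\gamma\,\mathbb E\Big[S_t^{-\gamma-1}\Big(\Delta-\mathrm{tr}\,\Sigma+g\,\frac{x_t^\top\Sigma x_t}{S_t}\Big)\Big]\le0 .$$
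Comparing $t=1$ with $t=0$ proves (10).

Next we show by induction on $l$ that, for all $x\in\mathbb R^l$ and $u>0$,
$$
\mathbb E\big[(u+\|x\|^2_{\hat B_{<l}})^{-\gamma}\big]\le(u+\|x\|_{B_{<l}}^2)^{-\gamma}.\tag{11}
$$
The case $l=0$ is trivial. Let $\beta$ and $\sigma^2$ be the true regression coefficient and residual variance of component $l$ on the earlier components. For $(x,t)\in\mathbb R^l\times\mathbb R$,
$$\|(x,t)\|^2_{B_{<l+1}}=\|x+t\beta\|^2_{B_{<l}}+t^2\sigma^2,\qquad\|(x,t)\|^2_{\hat B_{<l+1}}=\|x+t\hat\beta_l\|^2_{\hat B_{<l}}+t^2\hat\sigma_l^2 .$$

Condition on components $0,\ldots,l-1$ of the whole stream. This fixes $\hat B_{<l}$, $J_l$ and $\zeta=(1+g\rho_l)/(\nu-g)$, where $\nu=M_l-l$. The variables $\hat\beta_l\sim\mathcal N(\beta,\sigma^2J_l^{-1})$ and $\mathrm{RSS}_l\sim\sigma^2\chi^2_\nu$ are conditionally independent. So $\|(x,t)\|^2_{\hat B_{<l+1}}$ is the squared length of a Gaussian vector. Its mean has squared length $\|x+t\beta\|^2_{\hat B_{<l}}$, and its covariance is
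$$\Sigma=t^2\sigma^2\,\mathrm{diag}\big(\hat B_{<l}^{1/2}J_l^{-1}\hat B_{<l}^{1/2},\ \zeta I_\nu\big).$$
We have
$$\mathrm{tr}\,\Sigma-g\|\Sigma\|\ge t^2\sigma^2(\zeta\nu-g\zeta-g\rho_l)=t^2\sigma^2.$$
Apply (10) with $\Delta=t^2\sigma^2$, and then the induction hypothesis with $u+t^2\sigma^2$ and $x+t\beta$. This proves (11) for $l+1$.

Letting $u\downarrow0$ proves the proposition for $\Xi=xx^\top$. For $\Xi=\sum_jx_jx_j^\top$, the ratio $\mathrm{tr}(\Xi\hat B)/\mathrm{tr}(\Xi B)$ is a deterministic convex combination of the ratios $\|x_j\|^2_{\hat B}/\|x_j\|_B^2$. Convexity of $t\mapsto t^{-\gamma}$ completes the proof. ∎

### A.3 Proof of Theorem 3

The variable $\log|Z|$ has a log-concave density, and hence a log-concave survival function. So $u\mapsto\log\mathbb P(|Z|>ze^{-u/2})$ is concave. Its value at zero is $\log\alpha$ and its slope there is $\gamma$. Therefore
$$
\mathbb P(\sqrt x\,|Z|>z)\le\alpha x^\gamma\qquad\text{for all }x\ge0.\tag{12}
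$$

Condition on the four streams. This fixes $h_l=h_l(B_3)$ and the sizes $N_l$. The sizes are multiples of five, so the joint law of the $E_{N_l}$ is still given by (4). The error is thus a centred Gaussian whose variance $\mathcal V$ is given by (7).

Let $\bar D_l=\max_{i\ge l}\|h_i\|_B^2$, which is non-increasing with $\bar D_{L+1}=0$. Since $v(N_l)\le\tilde n_l^{-q}=y_l(B_3)/Y$,
$$\mathcal V\le\sum_l\big(v(N_l)-v(N_{l-1})\big)\bar D_l=\sum_lv(N_l)(\bar D_l-\bar D_{l+1})\le\frac{\Psi(B_3,B)}{\Psi(B_3,B_4)} .$$

Now condition only on streams 1–3, which fixes $M^{(4)}$. Choose $i(l)\ge l$ attaining $\bar D_l$, and put
$$\Xi=\sum_l\big(y_l(B_3)-y_{l-1}(B_3)\big)h_{i(l)}h_{i(l)}^\top .$$
Then $\Psi(B_3,B)=\mathrm{tr}(\Xi B)>0$ and $\Psi(B_3,B_4)\ge\mathrm{tr}(\Xi B_4)$. Proposition 2 gives $\mathbb E[\mathcal V^\gamma]\le1$. By (12), the probability of missing the tolerance is at most $\alpha$. ∎

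### A.4 Two Lemmas

Let $B$ and $B'$ be positive definite, with lower Cholesky factors $A$ and $A'$, and put $\Lambda=A^{-1}A'$. Let $\delta_l$ be the larger of the Euclidean norms of row $l$ of $\Lambda-I$ and of $\Lambda^{-1}-I$. Let $\kappa=\max\{\|\Lambda\|,\|\Lambda^{-1}\|\}^2$. Both are symmetric in the pair $(B,B')$.

Unprimed quantities refer to $B$ and primed ones to $B'$. With $t_l=\min\{k_l,R\}$, define
$$V=\sum_ly_l\theta'_l,\qquad\eta=\sum_i\sqrt{w_i}\,\delta_i,\qquad\eta'=\sum_i\sqrt{w'_i}\,\delta_i,\qquad\chi_l=\kappa\sum_i\min\{1,k_i/t_l\}^{1/2}\delta_i .$$

**Lemma 7.** *Under A3:*

1. *$(T'/T)^q\le V\le\Psi(B,B')\le V+\eta^2$.*
2. *$\Psi(B,B')$, $T'/T$ and $k_l'/k_l$ lie in $[\kappa^{-1},\kappa]$.*
3. *$T'/T$ and $k_l'/k_l$ lie in $[(1+\chi_l)^{-2},(1+\chi_l)^2]$.*
4. *$T\,\Psi(B,B')^{1/q}\le T'\big(1+3p\kappa(\eta^2+\eta'^2)\big)^2$.*

*Proof.* Put $s=A^\top e_L$ and $s'=A'^\top e_L=\Lambda^\top s$. The map $A^\top$ takes $\|\cdot\|_B$ to the Euclidean norm and preserves each $\mathrm{span}(e_0,\ldots,e_{l-1})$. Hence $A^\top h_l=s_{\ge l}$, the vector $s$ with its entries before $l$ set to zero, and $\theta_l=s_l^2$.

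Row $i$ of $\Lambda-I$ is supported on indices at most $i$, and $y$ is non-decreasing. Minkowski's inequality therefore gives
$$
\sum_ly_l(s_l'-s_l)^2\le\eta^2,\qquad\text{and so}\qquad V\le(1+\eta)^2.\tag{13}
$$
Let $\psi_l=\sum_{i\ge l}|s_i|\delta_i$. The vector $\Lambda^\top s_{\ge l}$ has length $\|h_l\|_{B'}$. It agrees with $s'$ from index $l$ onwards, and lies within $\psi_l$ of $s_{\ge l}$. Thus
$$
D_l'\le\|h_l\|_{B'}^2\le D_l'+\psi_l^2,\qquad\sqrt{D_l'}\le\sqrt{D_l}+\psi_l.\tag{14}
$$

*Part 1.* The design $V^{1/q}n$ is feasible for $B'$, which gives the first inequality. We have $V=\sum_l(y_l-y_{l-1})D_l'$, and both $D'_l$ and $\psi_l$ are non-increasing. So (14) gives
$$V\le\Psi(B,B')\le V+\sum_l(y_l-y_{l-1})\psi_l^2.$$
The last sum is at most $\eta^2$ by Minkowski's inequality.

*Part 2.* We have $\kappa^{-1}B\preceq B'\preceq\kappa B$ and $\Psi(B,B)=1$. So $\Psi(B,B')$ and $D_l'/D_l$ lie in $[\kappa^{-1},\kappa]$. Part 1 and (6) bound $T'/T$ and $k'_l/k_l$ by $\kappa^{1/q}\le\kappa$. Symmetry gives the lower bounds.

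*Part 3.* By (9), $\eta\le\chi_l/\kappa$. For $i\ge l$ we have $\theta_i/D_l\le(k_i/k_l)^{1+q}\le k_i/k_l\le1$, so $\psi_l\le\sqrt{D_l}\,\chi_l/\kappa$. By Part 1, (13) and (14),
$$T'/T\le(1+\chi_l/\kappa)^{2/q},\qquad D_l'/D_l\le(1+\chi_l/\kappa)^2.$$
With (6), these give the upper bounds. By Part 2, $k_i'/t_l'\le\kappa^2k_i/t_l$, so $\chi_l'/\kappa\le\chi_l$. Exchanging $B$ and $B'$ therefore gives the lower bounds.

*Part 4.* Put $x_l=\mu_l^{-q/(1+q)}$ and $P=T^{q/(1+q)}$, so that $x=Py$ and $\theta\cdot x=P$. Define
$$S=(\theta'-\theta)\cdot(x-x'),\qquad S_0=\sum_lC_l|\mu_l'-\mu_l|\,|x_l-x_l'| .$$
Applying (8) for $B$ and for $B'$, each with $x$ and with $x'$, gives $S\ge S_0$.

By (9),
$$|\theta'_l-\theta_l|\le2|s_l'-s_l|\big(pC_l\max\{\mu_l,\mu_l'\}\big)^{1/2}.$$
Since $1-t^{q/(1+q)}\le1-t$ on $[0,1]$, we also have
$$\max\{\mu_l,\mu'_l\}\,|x_l-x_l'|\le|\mu_l-\mu_l'|\max\{x_l,x_l'\}.$$
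The Cauchy–Schwarz inequality now gives $S^2\le4pS_0\sum_l(s_l'-s_l)^2(x_l+x_l')$. Using $S_0\le S$, and (13) in both directions,
$$
S\le4p(P\eta^2+P'\eta'^2).\tag{15}
$$

Part 1 with the roles exchanged reads $P^{1+q}\le P'^q\,\theta\cdot x'$. By the arithmetic–geometric mean inequality, $(1+q)P\le qP'+\theta\cdot x'$. Hence
$$\theta'\cdot x=S+P+P'-\theta\cdot x'\le S+(1+q)P'-qP .$$
Part 1 and the same mean inequality yield
$$T^q\,\Psi(B,B')\le P^q(\theta'\cdot x+P\eta^2)\le\Big(P'+\frac{S+P\eta^2}{1+q}\Big)^{1+q}.$$
Take $q$th roots, and use (15), $P\le\kappa P'$ and $q\ge1$. ∎

From now on, $H=p+\gamma$.

**Lemma 8.** *There is an absolute constant $K_0\ge3$ such that the following holds. Let $B'=\hat B$ be computed from deterministic sizes with $M_L\ge K_0p^2H$. Then*
$$\|\kappa\|_{32}\lesssim1,\qquad\|\delta_l\|_{32}\lesssim\sqrt{H/M_l},\qquad\mathbb E[\Lambda_{ll}]-1\lesssim H/M_l,$$
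*and the off-diagonal entries of $\Lambda$ have mean zero.*

*Proof.* Multiply every data vector by $A^{-1}$, which is lower triangular. By induction in (5), each $\rho_l$ is unchanged and $\hat B$ becomes $A^{-1}\hat BA^{-\top}$. We may therefore take $B=I$, so that $\hat B=\Lambda\Lambda^\top$. Apart from trailing zeros, row $l$ of $\Lambda$ is $(\hat\beta_l^\top\Lambda_{<l},\hat\sigma_l)$, and row $l$ of $\Lambda^{-1}$ is $(-\hat\beta_l^\top,1)/\hat\sigma_l$.

Let $\nu=M_l-l$, $U_l=\mathrm{RSS}_l/(\nu-g)$ and $r=2000p$. Choose $K_0$ so large that $\nu\ge\max\{M_l/2,4r,2g\}$. The matrix $J_l$ is the Gram matrix of an $M_l\times l$ standard Gaussian matrix. By Halko et al. (2011, Proposition 10.4),
$$\mathbb P\big(\|J_l^{-1}\|^{1/2}\ge e\sqrt{M_l}\,t/(\nu+1)\big)\le t^{-\nu}\qquad(t\ge1).$$
Also, $J_l^{1/2}\hat\beta_l$ is standard normal in $\mathbb R^l$ and $\mathrm{RSS}_l\sim\chi^2_\nu$. Together with the usual moment bounds for these laws, this gives
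$$\big\|\,\|J_l^{-1}\|\,\big\|_r\lesssim\frac1{M_l},\quad\big\|\,|J_l^{1/2}\hat\beta_l|\,\big\|_r\lesssim\sqrt p,\quad\|U_l-1\|_r\lesssim\sqrt{\frac H{M_l}},\quad\|U_l^{-1}\|_r\lesssim1 .$$
Hence $\xi_l=|\hat\beta_l|+|U_l-1|+gU_l\|J_l^{-1}\|$ satisfies $\|\xi_l\|_{r/2}\lesssim\sqrt{H/M_l}$. Terms involving $J_0$ or $\hat\beta_0$ are absent.

Put $\Gamma_l=\max\{1,\|\hat B_{<l}\|\}$ and $\Gamma=\Gamma_{L+1}$. Since $\rho_l\le\Gamma_l\|J_l^{-1}\|$ and $\hat\sigma_l^2=(1+g\rho_l)U_l$, we have
$$|\hat\sigma_l^2-1|\le\Gamma_l\xi_l,\qquad U_l\le\hat\sigma_l^2\le\Gamma_l(1+\xi_l).$$
It follows that
$$\|(x,t)\|^2_{\hat B_{<l+1}}\le\Gamma_l(1+\xi_l)\big(|x+t\hat\beta_l|^2+t^2\big)\le\Gamma_l(1+\xi_l)^3|(x,t)|^2 .$$
So $\Gamma\le\prod_l(1+\xi_l)^3$. By Hölder's inequality and $M_l\ge p^2H$,
$$\|\Gamma\|_{192}\le\prod_l\big(1+\|\xi_l\|_{576p}\big)^3\lesssim1 .$$

The formulae for the rows give $\delta_l\le2\Gamma\xi_l(1+U_l^{-1/2})$, so $\|\delta_l\|_{64}\lesssim\sqrt{H/M_l}$. The bound on $\kappa$ follows from $\kappa\le(1+\sum_l\delta_l)^2$.

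Given the earlier components, $\hat\beta_l$ is centred, so the off-diagonal entries of $\Lambda$ have mean zero. Finally, $\Lambda_{ll}\le(1+\hat\sigma_l^2)/2$ and $\mathbb E[\hat\sigma_l^2]=(1+g\,\mathbb E[\rho_l])\,\nu/(\nu-g)$, where $\mathbb E[\rho_l]\lesssim1/M_l$. ∎

### A.5 Proof of Theorem 4

Unmarked quantities refer to the true $B$. Let $\kappa_j$, $\delta_i^{(j)}$, $\chi_l^{(j)}$ and $\Lambda^{(j)}$ belong to the pair $(B,B_j)$. By Lemma 7(2),
$$M_i^{(2)}\ge\sqrt{mk_i/\kappa_1},\qquad M_i^{(3)}=M^{(4)}_i\gtrsim m+k_i/\kappa_2\ge\sqrt{mk_i/\kappa_2}.$$
Each stream is independent of the sizes used for it. Applying Lemma 8 conditionally on those sizes gives $\|\kappa_j\|_{32}\lesssim1$ for all $j$, and
$$
\|\delta_i^{(j)}\|_{32}\lesssim\frac{\sqrt H}{(mk_i)^{1/4}}\quad(j=2,3,4),\qquad\|\delta_i^{(j)}\|_{32}\lesssim\sqrt{\frac H{k_i}}\quad(j=3,4).\tag{16}
$$
Every product below has at most 32 factors controlled in this way, and is bounded by Hölder's inequality.

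By the definition of $N_l$,
$$
\mathrm{Cost}\le T(B_3)Y^{1/q}+5\bar C+\sum_lC_l(5M_l^{(2)}-\tilde n_l)_++\sum_lC_l(5M_l^{(3)}-\tilde n_l)_+ .\tag{17}
$$

**The main term.** For the pair $(B_3,B_4)$ we have $\kappa\le\kappa_3\kappa_4$. Lemma 7(2) gives $T(B_3)Y^{1/q}\le\kappa_3^2\kappa_4T$. If $R<p^3H$, the expectation of this is $\lesssim p^3H\bar C$.

Suppose then that $R\ge p^3H$. The identity
$$(\Lambda^{(3)})^{-1}\Lambda^{(4)}-I=\big((\Lambda^{(3)})^{-1}-I\big)\Lambda^{(4)}+(\Lambda^{(4)}-I)$$
and its analogue for the inverse show that the pair $(B_3,B_4)$ has $\delta_i\le\kappa_3\kappa_4(\delta_i^{(3)}+\delta_i^{(4)})$. By (9) and Lemma 7(2), $w_i(B_j)\le\kappa_j^2k_i/R$. Lemma 7(4) therefore gives
$$T(B_3)Y^{1/q}\le T(B_4)(1+U)^2,\qquad U=\frac{6p(\kappa_3\kappa_4)^5}R\Big(\sum_i\sqrt{k_i}\,\big(\delta_i^{(3)}+\delta_i^{(4)}\big)\Big)^2 .$$
By (16), the inner sum has $L^{32}$ norm $\lesssim p\sqrt H$. Since $T(B_4)\le\kappa_4T$ and $R\ge p^3H$,
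$$\mathbb E\big[T(B_4)(2U+U^2)\big]\lesssim Tp^3H/R=p^3H\bar C .$$

It remains to bound $\mathbb E[T(B_4)]$. For the pair $(B,B_4)$, inequality (13) gives
$$V\le1+2\sum_ly_ls_l(s'_l-s_l)+\eta^2 .$$
By Lemma 8, $\mathbb E[s_l'-s_l]=s_l(\mathbb E[\Lambda^{(4)}_{ll}]-1)$ and $\mathbb E[\Lambda^{(4)}_{ll}]-1\lesssim H/k_l$. With (9) and (16), this gives $\mathbb E[V]-1\lesssim p^2H/R$. By Lemma 7(1) and Jensen's inequality, $\mathbb E[T(B_4)]\le T\,(\mathbb E[V])^{1/q}$. Hence $\mathbb E[T(B_4)]-T\lesssim p^2H\bar C$.

In both cases,
$$
\mathbb E\big[T(B_3)Y^{1/q}\big]-T\lesssim p^3H\bar C.\tag{18}
$$

**The second batch.** By (9) and Lemma 7(2), $\tilde n_l\ge Y^{1/q}k_l(B_3)\ge k_l/(\kappa_3^2\kappa_4)$. Also $5M_l^{(2)}\le5m+5\sqrt{m\kappa_1k_l}$. Maximising the difference of these bounds over $k_l$ gives
$$(5M^{(2)}_l-\tilde n_l)_+\le5m+\tfrac{25}4\,m\,\kappa_1\kappa_3^2\kappa_4 .$$
The expectation is $\lesssim m\lesssim p^2H$.

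**The third batch.** Suppose that $\chi_l^{(j)}\le1/12$ for $j=2,3,4$. By Lemma 7(1), $Y^{1/q}\ge T(B_4)/T(B_3)$. Four applications of Lemma 7(3) then give
$$k_l(B_2)\le(13/12)^8\,Y^{1/q}k_l(B_3)\le2\tilde n_l ,$$
so that $5M_l^{(3)}\le5m+\tilde n_l$. In every case $5M_l^{(3)}\le5m+\kappa_2k_l$. Therefore
$$(5M_l^{(3)}-\tilde n_l)_+\le5m+\kappa_2k_l\sum_{j=2}^4\big(12\chi_l^{(j)}\big)^4 .$$
Since $\min\{1,k_i/t_l\}^{1/2}k_i^{-1/4}\le t_l^{-1/4}$, the first bound in (16) gives
$$\|\chi_l^{(j)}/\kappa_j\|_{32}\lesssim p\sqrt H\,(mt_l)^{-1/4}.$$
Thus
$$\mathbb E\big[(5M_l^{(3)}-\tilde n_l)_+\big]\lesssim m+\frac{p^4H^2}{m}\,\frac{k_l}{t_l}\lesssim p^2H\Big(1+\frac{k_l}R\Big).$$
By (9), $\sum_lC_lk_l\le T=R\bar C$. So the last sum in (17) has expectation $\lesssim p^2H\bar C$.

Combining these bounds with (17) and (18) gives $\mathbb E[\mathrm{Cost}]-T\lesssim p^3H\bar C$. Finally, the standard inequalities $2z\varphi(z)/(1+z^2)\le\alpha\le e^{-z^2/2}$ give $\gamma\le\frac12+\log(1/\alpha)$. ∎

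### A.6 Proof of Theorem 5

Put $r=\log(1/(4\alpha))/(5\log\lambda)$, so that $r\ge1$. Let
$$B=\mathrm{diag}(1,\ldots,1,r^q),\qquad B'=\mathrm{diag}(1,\ldots,1,\lambda r^q).$$
Only $\theta_L$ is non-zero, so $T(B)=r\bar C$.

Suppose, for a contradiction, that $\mathbb E_B[\mathrm{Cost}]<2r\bar C$. A nested procedure has $\mathrm{Cost}\ge N_L\bar C$. By Markov's inequality, the event $\mathcal A=\{N_L\le4r\}$ has $\mathbb P_B(\mathcal A)\ge1/2$.

The coarse levels and the internal randomness are independent of $f_L$, and have the same law under $B$ and $B'$. Given them, $N_L$ is a stopping time for $X_{1,L},X_{2,L},\ldots$. The likelihood ratio of $B'$ to $B$ for the first $n$ of these variables is at least $\lambda^{-n/2}$. Hence $\mathbb P_{B'}(\mathcal A)\ge\lambda^{-2r}/2$.

Under $B'$, on the event $\mathcal A$, the conditional law of $\Pi[f_L]$ given the data is Gaussian with variance at least $\lambda r^q\,b(5r)^{-q}=4$. Any estimate therefore misses the tolerance with conditional probability at least $\mathbb P(|Z|>z/2)$. This is at least $\sqrt\alpha$, because the survival function of $|Z|$ is log-concave and equals one at zero.

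Coverage under $B'$ now requires $\alpha\ge\lambda^{-2r}\sqrt\alpha/2$. This means $r\ge\log(1/(4\alpha))/(4\log\lambda)$, which contradicts the definition of $r$. ∎

### A.7 Proof of Corollary 6

Put $E_n=\vartheta-n^{-1}\sum_{i\le n}X_i$. These vectors are centred and jointly Gaussian, with $\mathrm{Cov}(E_n,E_{n'})=B/\max\{n,n'\}$. The four streams consist of independent $\mathcal N(0,B)$ vectors. They are independent of the block sums, and hence of $(E_5,E_{10},\ldots)$. These are the only properties of the model used in (7) and in the proofs of Theorems 3 and 4. Those proofs therefore apply with $v(n)=1/n$. ∎
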